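# Nearly linear growth of sparse CCA components under data deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (SCCA) usually finds several components by solving a one-component problem, deflating, and repeating. Liu, Long and Shen derived data-deflation algorithms for the standard and simplified SCCA models. They justified them without L1 constraints, where the successive optimal values $d_1,d_2,\dots$ are nonincreasing. We determine how much of this ordering survives sparsity, assuming fixed L1 budgets, globally solved subproblems, and L2 constraints that hold with equality. Under these assumptions $d_R\le 2Rd_1$. Our main result is that the exponent of $R$ is optimal for both models. For every $\varepsilon>0$ there is a budget such that, for all large $R$, some data set has $d_1\le 1/R$ and $d_R\ge R^{-\varepsilon}$, although the two sets of variables selected at step $R$ have zero cross-correlation. In contrast, covariance deflation satisfies $d_R\le2\sqrt R\,d_1$. For the simplified model with a rank-one cross-covariance, data deflation satisfies the sharp bound $d_R\le4d_1$. The main construction is worst-case and asymptotic.

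## I. Introduction

Canonical correlation analysis (CCA) [1] describes the dependence between two data sets by a sequence of paired linear combinations, listed from strongest to weakest. Sparse CCA adds L1 constraints so that each pair involves few variables. The standard model [3] constrains the variances of the combinations. The simplified model [2] constrains the Euclidean norms of their weights.

In their study of the grouping effects of these two models, Liu, Long and Shen [4] gave greedy algorithms for computing $R$ components. *Covariance deflation* subtracts a rank-one matrix from the cross-covariance after each step. *Data deflation* projects the selected direction out of each data matrix; its simplified form is also used in sparse partial least squares [5]. The derivation in [4] drops the L1 constraints. Both schemes then compute a singular value decomposition, and their optimal values satisfy $d_1\ge d_2\ge\cdots$. This ordering is what justifies stopping when a component is weak. We ask how far it extends to the sparse problem.

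Deflation with sparse vectors has several known defects. Mackey [6] showed that projection deflation can reintroduce directions removed earlier. Camacho et al. [7] documented artifacts on noise-free data. Asteris et al. [8] gave an example in which greedy extraction with disjoint supports loses almost a factor of two. Kumar et al. [9] showed that one projection can destroy the sparsity of the leading eigenvector. These results do not determine the ratio $d_R/d_1$, and we know of no earlier example in which it is unbounded for these algorithms with fixed budgets. We call it the *growth factor*, after its counterpart in Gaussian elimination [10].

Lower bounds for matching pursuit [11] prescribe a greedy trajectory and then build an instance that forces it. We borrow that strategy. Those constructions also design the dictionary, whereas in the simplified model the feasible set is fixed, and every sparse vector competes at every step.

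Assuming fixed budgets, globally optimal steps and L2 constraints that hold with equality, we prove the following.

- The growth factor of data deflation is at most $2R$, and it can be $R^{1-o(1)}$ in both models. A sufficiently large constant budget gives $R^{1-\varepsilon}$. The examples have identity covariance within each data set.
- The growth factor of covariance deflation is at most $2\sqrt R$. The two schemes, which agree without sparsity, therefore have different worst-case exponents.
- For the simplified model with a rank-one cross-covariance, the worst-case growth factor of data deflation is exactly 4, as a supremum.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, L1 and Frobenius norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_{\max}$ for the largest singular value. The indicator vector of a set $\mathcal I$ is $\mathbf 1_{\mathcal I}$. Soft-thresholding, $\mathrm S(a,\theta)=\operatorname{sign}(a)\max(|a|-\theta,0)$, acts entrywise. Upper bounds on entries always refer to absolute values.

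## II. Sparse CCA models and deflation

Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$ have centered columns, and let $\mathbf M_0=\mathbf X^T\mathbf Y/(n-1)$. In the standard model, $\mathbf A$ and $\mathbf B$ are the sample covariance matrices of $\mathbf X$ and $\mathbf Y$. In the simplified model they are identity matrices. The $r$-th component $(\mathbf u_r,\mathbf v_r)$ solves

$$
\begin{aligned}
\text{maximize}\quad&\mathbf u^T\mathbf M_{r-1}\mathbf v\\
\text{subject to}\quad&\mathbf u^T\mathbf A\mathbf u\le1,\quad\|\mathbf u\|_1\le c_1,\\
&\mathbf v^T\mathbf B\mathbf v\le1,\quad\|\mathbf v\|_1\le c_2,
\end{aligned}\tag{1}
$$

and $d_r$ denotes the optimal value. Throughout, we assume:

- **(A1)** The budgets $c_1,c_2$ do not depend on $r$.
- **(A2)** Each $(\mathbf u_r,\mathbf v_r)$ is a global maximizer.
- **(A3)** $\mathbf u_r^T\mathbf A\mathbf u_r=\mathbf v_r^T\mathbf B\mathbf v_r=1$.

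For standardized variables and $c_1,c_2\ge1$, assumption (A3) only restricts how ties are broken. Indeed, the maximum is attained at a pair of extreme points. An extreme point with $\mathbf u^T\mathbf A\mathbf u<1$ would be a vertex of the L1 ball, but there $\mathbf u^T\mathbf A\mathbf u=c_1^2\ge1$.

Data deflation [4, Algorithms 5 and 9] multiplies the current $\mathbf X$ on the right by $\mathbf I-\mathbf u_r\mathbf u_r^T\mathbf A/(\mathbf u_r^T\mathbf A\mathbf u_r)$, and treats $\mathbf Y$ likewise. Under (A3), this gives

$$
\mathbf M_r=(\mathbf I-\mathbf A\mathbf u_r\mathbf u_r^T)\,\mathbf M_{r-1}\,(\mathbf I-\mathbf v_r\mathbf v_r^T\mathbf B).\tag{2}
$$

Covariance deflation [4, Algorithms 4 and 8] gives

$$
\mathbf M_r=\mathbf M_{r-1}-d_r\mathbf A\mathbf u_r\mathbf v_r^T\mathbf B.\tag{3}
$$

## III. Growth factor analysis

We begin with a rank-one cross-covariance, which is the population structure of the simulations in [4].

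**Lemma III.1.** *Assume (A1)–(A3). In the simplified model with $\operatorname{rank}\mathbf M_0=1$, data deflation satisfies $d_R\le4d_1$ for every $R$. No smaller constant holds for all budgets and dimensions, even when $R=2$.*

*Proof.* We may assume $R\ge2$ and $\mathbf M_{R-1}\ne\mathbf 0$. Write $\mathbf M_r=\mathbf f_r\mathbf g_r^T$, where $\mathbf f_r=(\mathbf I-\mathbf u_r\mathbf u_r^T)\mathbf f_{r-1}$ and similarly for $\mathbf g_r$. After a common sign change, $\mathbf u_r$ maximizes $\mathbf f_{r-1}^T\mathbf u$ and $\mathbf v_r$ maximizes $\mathbf g_{r-1}^T\mathbf v$. Put $\mu_r=\mathbf f_{r-1}^T\mathbf u_r$ and $c=c_1$. By symmetry, it suffices to show $\mu_R\le2\mu_1$.

The KKT conditions give $\mathbf f_{r-1}=\alpha_r\mathbf u_r+\lambda_r\mathbf s_r$. Here $\alpha_r,\lambda_r\ge0$, $\mathbf s_r$ is a subgradient of the L1 norm at $\mathbf u_r$, and $\lambda_r(\|\mathbf u_r\|_1-c)=0$. Hence

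$$
\mu_r=\alpha_r+c\lambda_r,\qquad \mathbf f_r=\lambda_r(\mathbf s_r-c\mathbf u_r),\qquad \mu_{r+1}\le2c\lambda_r.
$$

Suppose $\lambda_{r+1}>\lambda_r$. Then $\|\mathbf u_{r+1}\|_1=c$, so $\mathbf u_{r+1}$ has at least $c^2$ nonzero coordinates. At each of them $|f_{r,i}|\ge\lambda_{r+1}>\lambda_r$, which forces $|u_{r,i}|>2/c$. This contradicts $\|\mathbf u_r\|=1$. Thus $\lambda_r$ is nonincreasing, and $\mu_R\le2c\lambda_1\le2\mu_1$.

For sharpness, let $\mathbf u$ have first entry $\sqrt{1-\delta}$ and $m$ further entries $\sqrt{\delta/m}$, where $0<\delta<1$. Take $c_1=c_2=c=\|\mathbf u\|_1$ and $\mathbf f_0=\mathbf g_0=\mathbf u+\mathbf 1$. The unique maximizer for $\mathbf f_0$ is $\mathbf u$, so $\mu_1=1+c$ and $\mathbf f_1=\mathbf 1-c\mathbf u$. Reversing the first sign of $\mathbf u$ gives $\mu_2\ge2c(1-\delta)-2$. Let $m\to\infty$ and then $\delta\to0$. ∎

For general data, the following bounds hold.

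**Theorem III.2.** *Assume (A1)–(A3). In either model:*

*(i) data deflation satisfies $d_R\le(1+\sqrt{R-1})^2d_1\le2Rd_1$;*

*(ii) covariance deflation satisfies $d_R\le2\sqrt R\,d_1$.*

*Proof.* Every pair $(\pm\mathbf u_r,\mathbf v_s)$ is feasible at the first step. Therefore $|\mathbf u_r^T\mathbf M_0\mathbf v_s|\le d_1$ for all $r,s$.

(i) Put $\mathbf P_r=\mathbf I-\mathbf u_r\mathbf u_r^T\mathbf A$. By (2), $d_R=\tilde{\mathbf u}^T\mathbf M_0\tilde{\mathbf v}$, where

$$
\tilde{\mathbf u}=\mathbf P_1\cdots\mathbf P_{R-1}\mathbf u_R=\mathbf u_R-\sum_{r<R}a_r\mathbf u_r\tag{4}
$$

and $\tilde{\mathbf v}$ is defined likewise. Here $a_r\mathbf u_r$ is the vector removed by $\mathbf P_r$. Removing it lowers the quadratic form of $\mathbf A$ by $a_r^2$. Thus $\sum a_r^2\le1$ and $\sum|a_r|\le\sqrt{R-1}$. Expanding both factors proves (i).

(ii) The matrix $G_{rs}=(\mathbf u_r^T\mathbf A\mathbf u_s)(\mathbf v_r^T\mathbf B\mathbf v_s)$ is positive semidefinite with unit diagonal. By (3), $\mathbf u_s^T\mathbf M_0\mathbf v_s=\sum_{r\le s}G_{rs}d_r$. With $\mathbf d=(d_1,\dots,d_R)^T$,

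$$
\tfrac12\|\mathbf d\|^2\le\tfrac12\left(\|\mathbf d\|^2+\mathbf d^T\mathbf G\mathbf d\right)=\sum_sd_s\,\mathbf u_s^T\mathbf M_0\mathbf v_s\le d_1\sqrt R\,\|\mathbf d\|.
$$

Hence $d_R\le\|\mathbf d\|\le2\sqrt R\,d_1$. ∎

The proof of (i) uses optimality only at the first step. Our main theorem shows that optimality at all later steps cannot improve the exponent. For a multiple $k\ge12$ of 6, define

$$
\gamma=1.02,\qquad L=\lfloor\log_\gamma(k^2/5)\rfloor,\qquad \varepsilon_k=\frac{\ln(4(L+1))}{\ln(k(L+1))}.\tag{5}
$$

Then $1\le L\le101\ln k$, $\varepsilon_k<1$, and $\varepsilon_k=O(\ln\ln k/\ln k)$.

**Theorem III.3.** *Let $k\ge12$ be a multiple of 6, let $c_1=c_2=\sqrt k$, and let $R\ge k^{370}$. There are data with $p=q=2kR$, identity sample covariance within $\mathbf X$ and within $\mathbf Y$, and $\|\mathbf M_0\|_F\le1$, on which data deflation with globally optimal steps behaves as follows in both models.*

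*(i) Each of the first $R$ subproblems has a unique solution up to a common sign, and it satisfies (A3).*

*(ii) $d_1\le1/R$ and $d_R\ge k^{-370}R^{-\varepsilon_k}$.*

*(iii) Every variable selected by $\mathbf u_R$ has zero sample correlation with every variable selected by $\mathbf v_R$.*

The proof is given in Section IV. Choosing $k$ with $\varepsilon_k<\varepsilon$ gives $d_R\ge R^{-\varepsilon}$ for all large $R$. Choosing $\ln k$ of order $\sqrt{\ln R\ln\ln R}$ gives the following.

**Corollary III.4.** *Let $\Gamma(R)$ be the supremum of $d_R/d_1$ for data deflation under (A1)–(A3), over all budgets and all data with $d_1>0$. There is an absolute constant $C$ such that, in either model and for all large $R$,*

$$
R\exp\left(-C\sqrt{\ln R\ln\ln R}\right)\le\Gamma(R)\le2R.
$$

## IV. Construction of the worst-case data

Fix $k$ as in Theorem III.3, with $\mathbf A=\mathbf B=\mathbf I$ and $c_1=c_2=\sqrt k$. The two models then coincide.

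The construction is recursive. We spread each entry of a given matrix over about $k^4$ entries, each smaller by a factor of order $k^2$. We then prepend deflation steps that reassemble the matrix. Each new step is made optimal by an added rank-one term. These terms must eventually be as large as the reassembled matrix, so the main difficulty is to make them start small too.

### A. An optimality certificate

For a $k$-set $\mathcal I$, put $\mathbf C_{\mathcal I}=\mathbf I-\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal I}^T/k$. This operator subtracts the mean over $\mathcal I$ from the coordinates in $\mathcal I$. We say that it *centers* $\mathcal I$.

Let $\mathcal I,\mathcal J$ be $k$-sets and let $h>\theta\ge0$. We call $(\mathcal I,\mathcal J,h,\theta)$ a *certificate* for $\mathbf M$, with *height* $h$ and *threshold* $\theta$, if

$$
\mathrm S(\mathbf M,\theta)=(h-\theta)\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal J}^T+\mathbf N,\qquad\sigma_{\max}(\mathbf N)<k(h-\theta),\tag{6}
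$$

where $\mathbf N$ vanishes in the rows $\mathcal I$ and in the columns $\mathcal J$. This splitting is modeled on the dual of the semidefinite relaxation of sparse PCA [12].

**Lemma IV.1.** *If (6) holds, problem (1) for $\mathbf M$ has value $kh$, and its only solutions are $\pm(\mathbf 1_{\mathcal I},\mathbf 1_{\mathcal J})/\sqrt k$. Data deflation then produces $\mathbf C_{\mathcal I}\mathbf M\mathbf C_{\mathcal J}$.*

*Proof.* The entries of $\mathbf M-\mathrm S(\mathbf M,\theta)$ are at most $\theta$. Hence every feasible pair satisfies

$$
\mathbf u^T\mathbf M\mathbf v\le k\theta+\mathbf u^T\mathrm S(\mathbf M,\theta)\mathbf v\le kh.
$$

Equality requires the leading singular pair of $\mathrm S(\mathbf M,\theta)$, which by (6) is the stated pair. That pair is feasible, and it attains $kh$ because $\mathbf M$ equals $h$ on $\mathcal I\times\mathcal J$. The last claim follows from (2). ∎

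A *schedule of size $p$* consists of a matrix $\mathbf M\in\mathbb R^{p\times p}$ and tuples $(\mathcal I_r,\mathcal J_r,h_r,\theta_r)$, $1\le r\le m$, with $m\le p$, subject to three conditions. Write $\mathbf U_r=\mathbf C_{\mathcal I_r}\cdots\mathbf C_{\mathcal I_1}$, $\mathbf V_r=\mathbf C_{\mathcal J_r}\cdots\mathbf C_{\mathcal J_1}$ and $\mathbf U_0=\mathbf V_0=\mathbf I$. For every $r$ we require:

- **(a)** $\|\mathbf M\|_{\max}\le1$ and $\theta_r\ge1/2$.
- **(b)** The $r$-th tuple is a certificate for $\mathbf U_{r-1}\mathbf M\mathbf V_{r-1}^T$.
- **(c)** $\|\mathbf U_i\mathbf M\mathbf V_j^T\|_{\max}\le6\theta_r$ for all $0\le i,j<r$.

By Lemma IV.1, data deflation follows the schedule, and $d_r=kh_r$. Condition (c) allows the row and column operations to stop at different times. It is needed for the recursion.

### B. Three building blocks

A *unit* is a set of coordinates with a list of $k$-subsets, which are centered in order. Each listed set has an associated vector, called its *key*. We follow every key through all the centerings. The three units below share this property:

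**(K)** The entries of a key are always at most 1. Just before its own set is centered, the key equals 1 on that set and is at most $1/3$ elsewhere. At all later times its entries are at most $1/3$.

**1) Star.** A star has one coordinate $o$, called its *hub*, and disjoint sets $\mathcal Z_1,\dots,\mathcal Z_k$ of size $k-1$. The listed sets are $\{o\}\cup\mathcal Z_i$, for $i=1,\dots,k$.

The $i$-th key equals 1 on its own set, $-1/(k-1)$ on $\mathcal Z_1,\dots,\mathcal Z_{i-1}$, and 0 elsewhere. It sums to zero on each earlier set, so it is unchanged until step $i$. That step erases it on its own set, and later steps do not affect it. Thus (K) holds, and every key ends with value 0 at the hub.

We also follow the vector $\mathbf w$ that is 0 at the hub and $-(k+i-1)/(k(k-1))$ on $\mathcal Z_i$. By induction, its hub value before step $i$ is $(i-1)/k$. Its sum over the $i$-th set is then $-1$, so step $i$ adds $1/k$ on that set. Therefore:

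**(S)** The entries of $\mathbf w$ are at most $3/k$ initially and at most 1 throughout. At the end, $\mathbf w$ equals 1 at the hub and is at most $1/(k-1)\le1/6$ elsewhere.

**2) Chain.** A chain of length $T$ has disjoint sets $\mathcal E_0,\dots,\mathcal E_T$ of size $k/6$ and $\mathcal F_1,\dots,\mathcal F_T$ of size $2k/3$. The $j$-th listed set is $\mathcal E_{j-1}\cup\mathcal F_j\cup\mathcal E_j$. The first key is the indicator of the first set. For $j\ge2$, the key is

$$
-\tfrac23\mathbf 1_{\mathcal F_{j-1}}+\tfrac23\mathbf 1_{\mathcal E_{j-1}}+\mathbf 1_{\mathcal F_j\cup\mathcal E_j}.\tag{7}
$$

Steps $1,\dots,j-2$ do not affect it. Its mean on set $j-1$ is $-\frac49+\frac19=-\frac13$. Step $j-1$ therefore turns it into the indicator of its own set plus $\frac13\mathbf 1_{\mathcal E_{j-2}}-\frac13\mathbf 1_{\mathcal F_{j-1}}$. Step $j$ removes the indicator, and later steps have no effect. Thus (K) holds. Keys whose indices differ by at least 3 have disjoint supports at all times.

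**3) Cube.** A cube has cells indexed by $\{1,\dots,6\}^{L+1}$, each containing $k/6$ coordinates. A *line in direction $\ell$* is the union of the six cells obtained by varying index $\ell$. There are $\nu=6^L$ lines in each direction, and together they form *layer $\ell$*. The layers are centered in increasing order, with any order inside a layer. Lines of layer $L+1$ are called *ports*. During a layer, a cell is *covered* once its line in that layer has been centered.

We identify vectors that are constant on cells with tensors. Let $\mathbf b_i=\frac65\mathbf e_i-\frac35\mathbf 1\in\mathbb R^6$. Its entries are $\pm3/5$. After its mean is subtracted, it equals 1 at $i$ and $-1/5$ elsewhere. The key of the line in direction $\ell$ through cell $x$ is

$$
\mathbf b_{x_1}\otimes\cdots\otimes\mathbf b_{x_{\ell-1}}\otimes\mathbf 1\otimes\mathbf e_{x_{\ell+1}}\otimes\cdots\otimes\mathbf e_{x_{L+1}}.
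$$

Completing layer $i$ subtracts the mean from the $i$-th factor. During that layer, covered cells have their new values and uncovered cells have their old values. Hence the key satisfies (K) and:

- **(C1)** Up to the end of layer $i$, where $0\le i<\ell$, its entries are at most $(3/5)^{\ell-1-i}$. The case $i=0$ refers to the initial state.
- **(C2)** During layer $\ell-1$, it is at most $3/5$ outside the covered cells of its own line.
- **(C3)** During layer $\ell$, it is at most $1/5$ outside its own line. After that layer it is zero.

### C. Amplification

Put $Q=(L+1)^2k^2$.

**Lemma IV.2.** *Suppose a schedule has final height $h$ and size $p$ divisible by $\nu^2$. Then there is a schedule of size $Qp$ with final height at least $k^2h/16$. Its initial matrix vanishes on the block selected at its last step.*

*Proof.* Let $\mathbf M$, $\mathbf U_r$ and $\mathbf V_r$ refer to the given schedule. We build a new schedule and rescale it at the end.

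*Coordinates.* The new rows consist of $p$ stars, $pk/\nu$ cubes, and one chain of length $L(L+1)pk$. The new columns consist of $p$ stars and $(L+1)pk/\nu$ cubes. On each side, the hubs are identified with the old coordinates. There are at most $(L^2+L+2)pk^2\le Qp$ rows and at most $(L+2)pk^2\le Qp$ columns. Pad both sides with zeros to size $Qp$.

*Steps.* Each step pairs a row set with a column set. There are four phases.

1. Pair the successive chain sets with the lines of layers $1,\dots,L$ of the column cubes. Proceed layer by layer, visiting the cubes cyclically. Steps in layer $\ell$ have height $\eta_\ell=3\gamma^{\ell-L}$ and threshold $\frac23\eta_{\ell+1}=0.68\,\eta_\ell$.
2. Take the row cubes and row stars one at a time. Pair their listed sets, except the ports, with the ports of the column cubes, visiting those cubes cyclically.
3. Take the column stars one at a time. Pair their sets with the ports of the row cubes, visiting those cubes cyclically.
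4. Run the old schedule on the hubs, with its old heights and thresholds.

Give the steps of phases 2 and 3 a single strictly decreasing sequence of heights in $(1,2)$. The threshold of each such step is the next height in this sequence, or 1 for the last step.

Phases 1, 2 and 3 have $L(L+1)pk$, $(L+1)pk$ and $pk$ steps. They use every listed set exactly once, in a permitted order. The total number of steps is at most $(L^2+2L+2)pk+p\le Qp$.

*Matrix.* For each step of phases 1–3, define its *driver* to be its height times the outer product of its row key and column key. Let $\mathbf W$ have $p$ columns, the $t$-th being $\mathbf w$ on star $t$; we number the star coordinates identically on both sides. Set

$$
\mathbf M'=\mathbf W\mathbf M\mathbf W^T+\text{(sum of all drivers)}.
$$

We call the first term the *payload*. Centering is linear, so each term evolves separately.

*The terms have disjoint supports.* Phases 1–3 act within units. Phase 4 does not affect the keys, because they vanish at the hubs by then. Each driver therefore stays in the product of its row unit and its column unit.

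Since $p\ge\nu^2$, there are at least $\max(L\nu,k,3)$ column cubes and at least $k$ row cubes. By the cyclic assignment, no pair of units receives two drivers from phases 2 and 3. Two phase-1 drivers in the same column cube have chain indices at least 3 apart, so their row supports are disjoint. The payload occupies only products of two stars, which contain no driver. These facts remain true if the row and column operations are stopped at different times.

*The payload.* By (S), its entries are at most $9/k^2$ during phase 1 and at most 1 during phases 2 and 3. After phase 3 and $i$ old steps, the row operations have transformed $\mathbf W$ as follows: the hub rows form $\mathbf U_i$, and every other row has at most one nonzero entry, which is at most $1/6$. The column operations do the same with $\mathbf V_i$.

*Condition (b) in phase 1.* Consider the matrix just before step $j$, in layer $\ell$, and put $\theta=\frac23\eta_{\ell+1}$. By (5), $\theta\ge2\gamma^{\ell-L}\ge10/k^2$, so the payload is at most $\theta$. For the drivers, we have the following bounds.

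- Each driver of phase 2 or 3 has a port key as a factor. By (C1), it is at most $2(3/5)^{L-\ell}\le\theta$.
- By (K), driver $j$ equals $\eta_\ell$ on its selected block and is at most $\eta_\ell/3$ elsewhere. Earlier drivers are at most $\eta_\ell/3$.
- By (C1), a phase-1 driver in layer $\ell'\ge\ell+2$ is at most $\eta_{\ell+1}(3\gamma/5)^{\ell'-\ell-1}\le\theta$.

There remain the phase-1 drivers $i>j$ in layers $\ell$ and $\ell+1$. Their row keys still have the form (7). Let $\mathcal T_i$ be the line of driver $i$ if it lies in layer $\ell$, and the covered part of that line if it lies in layer $\ell+1$. By (7), (C2) and (C3), driver $i$ is at most $\theta$ outside the rectangle

$$
(\mathcal F_i\cup\mathcal E_i)\times\mathcal T_i.
$$

These rectangles and the block selected at step $j$ have pairwise disjoint row sets. They also have pairwise disjoint column sets, because lines in one layer are disjoint and the remaining lines of layer $\ell$ contain no covered cell.

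Thus the matrix $\mathbf N$ in (6) is block diagonal up to permutations, and it vanishes in the selected rows and columns. Each block has at most $5k/6$ rows and $k$ columns. Its entries are at most $\eta_{\ell+1}-\theta=0.34\,\eta_\ell$. Consequently,

$$
\sigma_{\max}(\mathbf N)\le0.34\sqrt{5/6}\,k\eta_\ell<0.32\,k\eta_\ell=k(\eta_\ell-\theta),
$$

which proves (6).

*Condition (b) in phases 2 and 3.* The phase-1 drivers have vanished by (C3). By (K), the current driver equals its height on the selected block and is at most $2/3$ elsewhere. Earlier drivers are at most $2/3$, later drivers are at most their heights, and the payload is at most 1. Hence (6) holds with $\mathbf N=\mathbf 0$.

*Condition (b) in phase 4.* Every driver has a cube key as a factor, so all drivers have vanished by (C3). Before old step $r$, the block on the hubs equals $\mathbf U_{r-1}\mathbf M\mathbf V_{r-1}^T$. Every other entry is at most $1/6$ times an entry of $\mathbf U_{r-1}\mathbf M$, $\mathbf M\mathbf V_{r-1}^T$ or $\mathbf M$. By the old condition (c), it is at most $\theta_r$. Soft-thresholding removes it, so the old certificate remains valid.

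*Condition (c).* Fix a step, and stop the row and column operations at any two earlier times. If the step is in layer $\ell$ of phase 1, then (K), (C1) and (S) bound every term by $\eta_{\ell+1}$, which is $3/2$ times the threshold.

For a later step, the threshold is at least $1/2$ and every driver is at most 3. If the step is in phase 2 or 3, the payload is at most 1. If it is old step $r$, each payload entry is an entry of some $\mathbf U_i\mathbf M\mathbf V_j^T$ with $i,j<r$, multiplied by a factor in $[-1,1]$. It is therefore at most $6\theta_r$. Since the supports are disjoint, (c) follows.

*Rescaling.* Initially, a phase-1 driver in layer $\ell$ is at most $\eta_\ell(3/5)^{\ell-1}\le\eta_1$. All other terms are at most $0.68\,\eta_1$. Thus $\|\mathbf M'\|_{\max}\le\eta_1$. By (5),

$$
\eta_1=3\gamma^{1-L}<15\gamma^2/k^2<16/k^2<1.
$$

Every threshold is at least $\min(0.68\,\eta_1,1/2)\ge\eta_1/2$. Dividing the matrix, heights and thresholds by $\eta_1$ gives (a), preserves (b) and (c), and multiplies the final height by at least $k^2/16$.

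Finally, $\mathbf w$ initially vanishes at the hub. So $\mathbf M'$ vanishes on the block of hubs, which contains the last selected block. ∎

### D. Proof of Theorem III.3

Start with a $k\times k$ block of ones, padded with zeros to size $\nu^2$. With height 1 and threshold $1/2$, this is a one-step schedule. Put $R_0=\nu^2Q$. From $L\le101\ln k$ we obtain $\nu^2\le k^{362}$ and $2(L+1)\le k^3$. Hence $4R_0\le k^{370}$.

Let $t\ge1$ be the largest integer with $\nu^2Q^t\le R$, and apply Lemma IV.2 $t$ times. The resulting schedule has size at most $R$, has $m\le R$ steps, and has final height

$$
h\ge(k^2/16)^t=Q^{t(1-\varepsilon_k)}\ge(R/R_0)^{1-\varepsilon_k}.
$$

Take the direct sum of its matrix with $R-m$ constant $k\times k$ blocks having distinct values in $(1,2)$. By Lemma IV.1 with $\mathbf N=\mathbf 0$, these blocks are selected and erased first. The schedule then runs and ends at step $R$.

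Pad the matrix to size $p=2kR$ and divide it by $4kR$. Call the result $\mathbf M_0$. Its entries are at most $1/p$, so $\|\mathbf M_0\|_F\le1$. Moreover,

$$
d_1\le\frac{2k}{4kR}\le\frac1R,\qquad d_R=\frac h{4R}\ge\frac{R^{-\varepsilon_k}}{4R_0}\ge k^{-370}R^{-\varepsilon_k}.
$$

This proves (ii). Lemma IV.1 gives (i), and the last assertion of Lemma IV.2 gives (iii).

It remains to realize $\mathbf M_0$ by data. Since $\sigma_{\max}(\mathbf M_0)\le1$, the matrix

$$
\begin{pmatrix}\mathbf I&\mathbf M_0\\\mathbf M_0^T&\mathbf I\end{pmatrix}
$$

is positive semidefinite. With $n=2p+1$, it is the Gram matrix of $2p$ vectors in $\mathbb R^n$ orthogonal to $\mathbf 1$. Multiplying them by $\sqrt{n-1}$ gives the columns of $\mathbf X$ and $\mathbf Y$. ∎

## V. Discussion

*Stability.* The examples do not depend on exact ties. Their optimizers are unique up to sign, the feasible sets vary continuously near $\mathbf A=\mathbf B=\mathbf I$, and the update is continuous and independent of sign. By the maximum theorem and induction on $r$, sufficiently small changes to the three covariance matrices change $d_1,\dots,d_R$ arbitrarily little.

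*Grouped variables.* The same growth occurs with groups of identical variables, as studied in [4], and hence with $p\gg n$. Replace each variable by $g$ copies. In the standard model, the objective, variance constraint and update depend only on the sum of the weights in each group. These sums have the original feasible set, so all $d_r$ are unchanged. In the simplified model, use budgets $\sqrt{gk}$. Averaging within groups preserves the objective and feasibility, and it strictly lowers the L2 norm unless the weights are already constant on groups. The optimizers are therefore the replicated ones, and each $d_r$ is multiplied by $g$.

*Interpretation.* Without L1 constraints, our data would give $d_R\le\|\mathbf M_0\|_F/\sqrt R$. With them, no bound $d_R\le CR^{-a}\|\mathbf M_0\|_F$ with $a>0$ holds uniformly in the budgets. The large value $d_R$ belongs to the vectors $\tilde{\mathbf u},\tilde{\mathbf v}$ in (4), which need not be sparse. It should not be attributed to the selected variables. Evaluating $\mathbf u_R^T\mathbf M_0\mathbf v_R$ on the undeflated data exposes the difference: this quantity never exceeds $d_1$, and it is zero in our examples.

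*Limitations.* The constants in Theorem III.3 are very large. The theorem rules out general guarantees, but it does not predict the growth on data of ordinary size. It also does not cover solvers that stop at other local optima. We have not closed the $R^{o(1)}$ gap in Corollary III.4, and we do not claim that Theorem III.2(ii) is sharp.

## VI. Conclusion

The ordering of components that underlies data deflation does not extend to sparse CCA, even up to a constant factor. With fixed budgets and globally optimal, normalized steps, the worst-case ratio of the $R$-th value to the first is $R^{1-o(1)}$ for both the standard and the simplified model. Under the same assumptions, the ratio is at most $2\sqrt R$ for covariance deflation. For simplified data deflation of a rank-one cross-covariance, the sharp bound is 4.
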